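\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dv}{div}

\title{Identification and Learning of Recurrent Networks with Hidden Units from a Single Snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the directed connections of a noisy recurrent network can be learned when each copy of the network is measured once and only some units are recorded. The answer depends on the smoothness of the activation. If the activation has a kink, as the ReLU does, every weight between recorded units is an explicit functional of a bivariate marginal, up to the noise level of the sending unit. This holds for all weight matrices, with any number of hidden units, arbitrary feedback, correlated noise and an unknown initial distribution. It requires neither stationarity nor interventions. If the activation is smooth and monotone, identification fails in the same model.

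We also give an estimator that recovers the weights among $d$ recorded ReLU units to accuracy $\varepsilon$ from $O(\varepsilon^{-2-\eta}\log d)$ observations, for every $\eta>0$. The constant is polynomial in the total incoming weight per unit and other regularity bounds, and does not depend on the number of hidden units. Order $\varepsilon^{-2}\log d$ observations are necessary.
\end{abstract}

\section{Introduction}

Many dynamical systems can be measured only once per individual. Single-cell sequencing, for example, destroys the cell that it measures. The data then form a snapshot: independent draws from the state distribution, with no record of any transition. Usually only part of the state is recorded, and the population need not be in equilibrium. Learning which variables act directly on which others is difficult in this setting, because different dynamics can produce the same snapshot \citep{weinreb}.

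A growing literature in causal machine learning treats the snapshot as the stationary law of a diffusion \citep{varando,lorch}. For linear drifts on a known graph, global identification is obstructed by two-cycles \citep{dettling}. For an unknown acyclic graph, an equivalence class can be recovered \citep{amendola}. Further information can come from non-Gaussian noise \citep{recke} or from interventions \citep{zweig,saleh}. For nonlinear drifts, \citet{sda} prove identification on a known acyclic graph. \citet{sdb} extend this to known graphs without two-cycles, under a concavity condition on the density, and ask whether knowledge of the graph can be relaxed. Both papers assume that every variable is observed. Earlier, \citet{dettmer} inferred asymmetric Ising couplings from steady-state samples.

Less is known when variables are hidden or the system is out of equilibrium. With hidden variables, the closest results concern linear stationary models on a known graph: \citet{seeventer} study the signs of effects, and \citet{vicente} identify a coefficient when suitable instruments are observed. Out of equilibrium, the results of \citet{guana,guanb} use several snapshots and a linear or gradient drift.

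This paper treats the case in which these difficulties occur together. The graph is unknown and may contain cycles of any length. Any number of units may be hidden. There is one observational snapshot, which need not be stationary. We work with additive recurrent networks, whose self-dynamics and activations are unknown functions.

The first contribution is to determine when the weights are identified. For a piecewise smooth monotone activation, they are identified if and only if the activation is not infinitely differentiable (Corollary~\ref{cor:dich}). For ReLU units with unit diffusion coefficients, a snapshot $Y$ satisfies
\begin{equation}
A_{ij}=-\frac{M_{ij}'''(0+)-M_{ij}'''(0-)}{p_j(0)},
\qquad M_{ij}(y)=p_j(y)\,\E[Y_i\mid Y_j=y],
\end{equation}
where $p_j$ is the density of $Y_j$. There is no exceptional set of parameters and no faithfulness condition. For these networks the question of \citet{sdb} has a positive answer: no knowledge of the graph is needed.

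The second contribution is an estimator whose sample size is logarithmic in the number of recorded units and independent of the number of hidden ones (Theorem~\ref{thm:upper}). To our knowledge, it is the first finite-sample guarantee for learning a cyclic diffusion network with hidden units from one snapshot. The main step is a bias bound of arbitrarily high order that is uniform in the size of the network. Standard kernel theory does not supply it, because every unit, hidden or not, adds singularities to the joint density.

The third contribution is a pair of lower bounds (Theorem~\ref{thm:lower}). The logarithm is necessary. Moreover, when the smooth pieces of the drift have $K$ bounded derivatives, the optimal exponent of $1/\varepsilon$ is $2+\Theta(1/K)$.

Reading a causal effect from a break in a regression function is the idea of regression discontinuity and regression kink designs \citep{thistle,card}. \citet{lansdell} use the spiking threshold of a neuron in this way. Those designs assume that confounders vary regularly across the threshold. Here the confounders are driven by the threshold unit and feed back into it, so their regularity has to be derived from the dynamics.

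Section 2 sets up the model. Section 3 exhibits observationally equivalent networks. Section 4 proves identification. Section 5 constructs the estimator, and Section 6 analyzes it in high dimension. Section 7 treats graph recovery, and Section 8 concludes.

\section{Network Model with Hidden Units}

\subsection{Setup}

The network has $N$ units, and its state $X(t)\in\R^N$ follows
\begin{equation}\label{eq:model}
dX(t)=b(X(t))\,dt+(2D)^{1/2}dW(t),
\qquad b_i(x)=\ell_i(x_i)+\sum_{k\ne i}A_{ik}\phi_k(x_k),
\end{equation}
where
\begin{itemize}
\item $A_{ik}$ is the weight of the connection $k\to i$, and $A_{ii}=0$,
\item $\phi_k$ is the activation of unit $k$,
\item $\ell_i$ is the self-dynamics of unit $i$, including its leak and bias,
\item $D$ is a constant diffusion matrix and $W$ is a standard Brownian motion.
\end{itemize}
The generator is $L=\sum_{k,l}D_{kl}\partial_k\partial_l+b\cdot\nabla$.

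Put $Y=X(1)$. A set $O$ of $d\ge2$ units is recorded, and the data are $n$ independent copies of $Y_O$. The number $N$, the law of $X(0)$, and all the coefficients in (\ref{eq:model}) are unknown.

Observation at time one is a normalization. Suppose that individuals are measured at unknown random ages, independent of the process and at least one. Taking $X(0)$ to be the state one time unit before measurement gives the model above. Any other positive minimum age is covered by rescaling time. Stationary sampling is a special case.

\subsection{Regularity conditions}

Let $\mathcal C$ be the class of infinitely differentiable functions on $\R$ whose derivatives of every positive order are bounded. Let $H$ be the indicator of $(0,\infty)$.

\begin{assumption}\label{as:basic}
The matrix $D$ is symmetric positive definite, and $X(0)$ has finite moments of all orders. For every unit $k$, we have $\ell_k\in\mathcal C$ and
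\begin{equation}\label{eq:pieces}
\phi_k(u)=\alpha_k(u)+\sum_{\theta\in\Theta_k}H(u-\theta)\beta_{k\theta}(u),
\end{equation}
where $\Theta_k$ is finite, possibly empty, and $\alpha_k,\beta_{k\theta}\in\mathcal C$.
\end{assumption}

The drift is then measurable with linear growth. By Girsanov's theorem, (\ref{eq:model}) has a weak solution that is unique in law \citep[Section 5.3]{ks}. Its moments are bounded on bounded time intervals.

\begin{assumption}[Kinks]\label{as:kink}
There is a known integer $r\ge0$ such that, for every $j\in O$, the activation $\phi_j$ belongs to $C^{r-1}(\R)$ and, at some $\theta_j\in\Theta_j$,
\[
\gamma_j:=\phi_j^{(r)}(\theta_j+)-\phi_j^{(r)}(\theta_j-)\ne0 .
\]
For $r=0$ the condition $\phi_j\in C^{r-1}(\R)$ is void.
\end{assumption}

The target is the matrix of normalized weights
\begin{equation}\label{eq:target}
B_{ij}=\gamma_jA_{ij}/D_{jj},\qquad i,j\in O,\quad i\ne j .
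\end{equation}
It has the same zeros as $A$ on $O$, and it determines these weights when $\gamma_j/D_{jj}$ is known. Some normalization is unavoidable, since a constant can be moved between $\phi_j$ and the $j$th column of $A$. Rescaling time leaves $B$ unchanged.

\subsection{Examples}

With affine $\ell_i$, equation (\ref{eq:model}) is the continuous-time recurrent network of \citet{hopfield}, with noise and without symmetry. The ReLU has $r=1$, $\theta_j=0$ and $\gamma_j=1$. The leaky ReLU and the hard hyperbolic tangent also have $r=1$. The ELU and the softsign have $r=2$.

Step activations, which are used for gene regulation \citep{glass}, have $r=0$. Hidden units may have any of these activations, or smooth ones. They can act as common causes, as mediators, or as both.

\section{Observational Equivalence}

\subsection{Definition}

\begin{definition}
Two networks, with their initial laws, are observationally equivalent if they give $Y_O$ the same law. A parameter is identified in a class of networks if it agrees on any two observationally equivalent members of the class.
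\end{definition}

The two networks may have different numbers of hidden units.

\subsection{Equivalence under rotations}

The following is the usual construction of non-reversible diffusions with a prescribed invariant law \citep{hwang}, written in the form (\ref{eq:model}).

\begin{proposition}\label{prop:equiv}
Let $\phi$ be a continuous, nondecreasing, nonconstant function of the form (\ref{eq:pieces}). Choose $c$ with $\inf\phi<c<\sup\phi$, and put $\psi=\phi-c$. Let $D=I$. For every skew-symmetric matrix $Q$, the drift
\begin{equation}\label{eq:rot}
b_i(x)=-\psi(x_i)+\sum_{k\ne i}Q_{ik}\psi(x_k)
\end{equation}
has the invariant density $\pi(x)\propto\exp\bigl(-\sum_k\int_0^{x_k}\psi\bigr)$, which does not depend on $Q$.
\end{proposition}

\begin{proof}
By the choice of $c$, the density $\pi$ decays at least exponentially. Write $v=(\psi(x_k))_k$, so that $\nabla\pi=-v\pi$. Then
\[
\Delta\pi-\dv(b\pi)=-\dv(\pi Qv)=\pi\,v^\top Qv-\pi\sum_kQ_{kk}\psi'(x_k)=0 .
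\]
Thus $\int Lf\,d\pi=0$ for all $f\in C_c^\infty$. For continuous coefficients, this implies that $\pi$ is the marginal law of a stationary solution \citep[Theorem 4.9.17]{ek}.
\end{proof}

\subsection{Implications}

The drift (\ref{eq:rot}) has the form (\ref{eq:model}) with $A=Q$ and $\ell_i=-\psi-c\sum_kQ_{ik}$. If $\phi$ is smooth, it satisfies Assumption~\ref{as:basic}. Hence, without Assumption~\ref{as:kink}, a fully observed stationary network with a complete graph can be equivalent to one with no edges.

If $\phi$ is the ReLU, the only condition that fails is the smoothness of $\ell_i$. So the exclusion of non-smooth self-connections cannot be dropped either.

\section{Identification}

\subsection{Regularity of the density}

We first show that the smoothness of the density in the direction $x_j$ is limited only by $\phi_j$, however rough the other activations are. For related partial regularity estimates, see \citet{dongkim}. Constants in this section may depend on the whole network.

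Run the process until time two. For $1\le a\le\infty$, let $\mathcal L^a$ be the space of functions $u$ on $(0,2)\times\R^N$ such that $(1+|x|)^m u\in L^a(I\times\R^N)$ for every $m$ and every compact $I\subset(0,2)$. Multiplication by a function of polynomial growth preserves $\mathcal L^a$.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:basic}, $X(t)$ has a density $p(t,x)$ that is continuous, positive, and in $\mathcal L^\infty$. If $\phi_j\in C^{r-1}(\R)$, then for all $c\ge0$ and $0\le a\le r$, the function $\partial_t^c\partial_j^ap$ and its spatial derivatives up to order two belong to $\mathcal L^2$.
\end{lemma}

\begin{proof}
\emph{Boundedness.} Let $\mu_t$ be the law of $X(t)$, let $\Gamma_t$ be the $\mathcal N(0,2tD)$ density, and let $\zeta\in C_c^\infty(0,2)$. It\^o's formula for $\zeta(s)(\Gamma_{t-s}*f)(X(s))$, with $f\in C_c^\infty$, gives
\begin{equation}\label{eq:duhamel}
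\zeta(t)\mu_t=\int_0^t\Bigl[\zeta'(s)\,\Gamma_{t-s}*\mu_s-\zeta(s)\sum_k\partial_k\Gamma_{t-s}*(b_k\mu_s)\Bigr]ds .
\end{equation}
The kernels $\Gamma$ and $\nabla\Gamma$, multiplied by any power of $1+|x|$, belong to $L^a((0,2)\times\R^N)$ for $1\le a<(N+2)/(N+1)$. Since $\mu_s$ has bounded moments, (\ref{eq:duhamel}) shows that a density $p\in\mathcal L^1$ exists.

Now apply Young's inequality with kernel exponent $(N+3)/(N+2)$, using $1+|x|\le(1+|x-x'|)(1+|x'|)$ for the weights. It improves $p\in\mathcal L^a$ to $p\in\mathcal L^{a'}$, where $1/a'=1/a-1/(N+3)$. After $N+3$ steps, $p\in\mathcal L^\infty$. The right side of (\ref{eq:duhamel}) is then a convolution of integrable and bounded functions, so it is continuous.

\emph{Two derivatives.} Put $P=\partial_t-\sum D_{kl}\partial_k\partial_l$. We use two facts about a function $u\in\mathcal L^2$:
\begin{enumerate}
\item[(A)] if $Pu=\dv f$ with $f\in\mathcal L^2$, then $\nabla u\in\mathcal L^2$;
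\item[(B)] if $\nabla u,Pu\in\mathcal L^2$, then $\partial_tu,\nabla^2u\in\mathcal L^2$.
\end{enumerate}
To see them, let $\omega=\zeta(t)(1+|x|^2)^m$. Then $P(\omega u)=\omega Pu+uP\omega-2D\nabla\omega\cdot\nabla u$. In case (A) this has the form $F_0+\dv F$ with $F_0,F\in L^2(\R^{1+N})$. In case (B) it belongs to $L^2$. Both conclusions follow from Plancherel's theorem, since the symbol of $P$ at frequency $(\sigma,\xi)$ has modulus comparable to $|\sigma|+|\xi|^2$.

Let $u\in\mathcal L^2$ solve $Pu=-\dv(bu)$, as $p$ does. By (A), $\nabla u\in\mathcal L^2$. Since $b_k$ depends on $x_k$ only through $\ell_k$,
\begin{equation}\label{eq:nondiv}
Pu=-b\cdot\nabla u-u\sum_k\ell_k'(x_k)\in\mathcal L^2 .
\end{equation}
By (B), $\partial_tu,\nabla^2u\in\mathcal L^2$. The function $\partial_tu$ solves the same equation, so this conclusion applies to every $u=\partial_t^cp$.

\emph{Further derivatives in $x_j$.} Let $1\le a\le r$, and suppose the claim holds below $a$. Then $\partial_j^au$ and $\nabla\partial_j^au$ belong to $\mathcal L^2$. The weak derivatives $\partial_jb,\dots,\partial_j^rb$ are bounded functions. Differentiating (\ref{eq:nondiv}) $a$ times in $x_j$ therefore gives $P\partial_j^au\in\mathcal L^2$, and (B) completes the induction.

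\emph{Positivity.} The function $p$ is a nonnegative continuous weak solution, with locally square integrable gradient, of a uniformly parabolic linear equation in divergence form with locally bounded coefficients. By the Harnack inequality of \citet{aronson}, such a solution that vanishes at one point vanishes at all earlier times. This is impossible for a probability density.
\end{proof}

\subsection{Moment representation}

Fix distinct $i,j\in O$. For a function $f$ on $\R^N$, define
\[
M_t[f](y)=\int f(x)\,p(t,x)\big|_{x_j=y}\,dx_{-j},\qquad M[f]=M_1[f].
\]
The functions $p_j=M[1]$ and $M_{ij}=M[x_i]$ are determined by the law of $(Y_i,Y_j)$. By Lemma~\ref{lem:reg}, $p_j$ is continuous and positive.

Call $f$ \emph{regular in $x_j$} if it is a finite sum of products $f_1(x_j)f_2(x_{-j})$, where $f_1\in\mathcal C$ and $f_2$ is measurable with polynomial growth. Lemma~\ref{lem:reg} covers all time derivatives, so the functions listed there are continuously differentiable in $t$ with values in every polynomially weighted $L^2(\R^N)$. By the Cauchy--Schwarz inequality,
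\begin{equation}\label{eq:sob}
M[f],\ \partial_tM_t[f]\big|_{t=1}\in W^{r+2,2}(\R)\qquad\text{if $f$ is regular in $x_j$.}
\end{equation}
Here $W^{k,2}$ is the Sobolev space. We use the fact that its members have $k-1$ bounded continuous derivatives.

\subsection{Identification at a kink}

\begin{theorem}[Identification]\label{thm:id}
Suppose Assumptions~\ref{as:basic} and~\ref{as:kink} hold, and let $i,j\in O$ be distinct. Then $M_{ij}\in W^{r+2,2}(\R)$, its derivative of order $r+2$ is piecewise continuous with at most linear growth, and
\begin{equation}\label{eq:id}
B_{ij}=-\frac{M_{ij}^{(r+2)}(\theta_j+)-M_{ij}^{(r+2)}(\theta_j-)}{p_j(\theta_j)} .
\end{equation}
Moreover, $A_{ij}=0$ if and only if $M_{ij}\in C^{r+2}(\R)$. The directed graph on $O$ is therefore identified even when the points $\theta_j$ are unknown.
\end{theorem}

\begin{proof}
Multiply the equation $Pp=-\dv(bp)$ at $t=1$ by $x_i$, and integrate over $x_{-j}$. Integration by parts gives
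\[
\partial_tM_t[x_i]\big|_{t=1}=D_{jj}M_{ij}''-2D_{ij}p_j'-M[x_ib_j]'+M[b_i].
\]
Write $b_i=A_{ij}\phi_j(x_j)+\bar b_i$, where $\bar b_i$ does not depend on $x_j$. Then
\begin{equation}\label{eq:marg}
D_{jj}M_{ij}''+A_{ij}\phi_jp_j=\partial_tM_t[x_i]\big|_{t=1}+2D_{ij}p_j'+M[x_ib_j]'-M[\bar b_i].
\end{equation}
The functions $1$, $x_i$, $x_ib_j$ and $\bar b_i$ are regular in $x_j$. By (\ref{eq:sob}), the right side belongs to $W^{r+1,2}(\R)$, so it has $r$ bounded continuous derivatives. The same is true of $p_j$. Differentiating $r$ times shows that
\[
D_{jj}M_{ij}^{(r+2)}+A_{ij}\phi_j^{(r)}p_j
\]
is continuous with at most linear growth. All the claims follow, since $p_j(\theta_j)>0$.
\end{proof}

\begin{corollary}[Necessary and sufficient condition]\label{cor:dich}
Let $\phi$ be a nondecreasing, nonconstant function of the form (\ref{eq:pieces}). Consider all networks satisfying Assumption~\ref{as:basic} with $D=I$ and common activation $\phi$. The weights between recorded units are identified in this class if and only if $\phi\notin C^\infty(\R)$.
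\end{corollary}

\begin{proof}
If $\phi\notin C^\infty$, let $r$ be the smallest order at which a derivative of $\phi$ jumps, and apply Theorem~\ref{thm:id}. Otherwise $\phi\in\mathcal C$, and Proposition~\ref{prop:equiv} applies.
\end{proof}

\subsection{Identification mechanism}

The four terms on the right of (\ref{eq:marg}) correspond to the usual obstacles. They arise from non-stationarity, correlated noise, the inputs of unit $j$, and the other inputs of unit $i$. None of them is known to the learner. However, each depends on $\phi_j$ only through the density, which the noise has smoothed. The direct connection is the only route by which the singularity of $\phi_j$ enters the equation unsmoothed.

\section{Semiparametric Estimation}

From now on, the kink locations $\theta_j$ of the recorded units are known. The rest of each activation remains unknown.

\subsection{Moment conditions}

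Let $\mathrm{He}_k(z)=(-1)^ke^{z^2/2}(d/dz)^ke^{-z^2/2}$ be the Hermite polynomials, and put
\[
\kappa_0(z)=(2\pi)^{-1/2}e^{-z^2/2},\qquad \kappa_1(z)=-\mathrm{He}_{r+3}(z)\,e^{-z^2/2}.
\]
For a bandwidth $h\in(0,1]$, write $Z_j=(Y_j-\theta_j)/h$ and define
\begin{equation}
U(h)=\E[Y_i\,\kappa_1(Z_j)],\qquad V(h)=\E[\kappa_0(Z_j)].
\end{equation}

\begin{proposition}\label{prop:limit}
Under Assumptions~\ref{as:basic} and~\ref{as:kink}, as $h\to0$,
\[
U(h)=B_{ij}\,p_j(\theta_j)\,h^{r+3}+o(h^{r+3}),\qquad V(h)=p_j(\theta_j)\,h+o(h).
\]
\end{proposition}

\begin{proof}
Integrating by parts $r+2$ times gives
\[
U(h)=-h^{r+3}\int M_{ij}^{(r+2)}(\theta_j+hz)\,ze^{-z^2/2}\,dz .
\]
By dominated convergence, the integral tends to the jump in (\ref{eq:id}). The second claim holds because $p_j$ is bounded and continuous.
\end{proof}

\subsection{Extrapolated kernels}

We reduce the bias by Richardson extrapolation over bandwidths, as in \citet{schucany}. Fix a multiple $K$ of four with $K>4r+12$, and put $q=K/2$. Let $(\tau F)(h)=F(h/2)$, and define the commuting operators
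\begin{equation}\label{eq:rich}
R=\prod_{e=1}^{K^2}(1-2^e\tau),\qquad
R_{e_0}=\prod_{e=e_0+1}^{K^2}\Bigl(\frac{1-2^e\tau}{1-2^{e-e_0}}\Bigr)^{q}.
\end{equation}
The operator $R_{e_0}$ leaves the function $h^{e_0}$ unchanged. On $U$ and $V$, the operator $\tau$ replaces the kernel $\kappa(z)$ by $\kappa(2z)$. Hence
\[
R_{r+3}U(h)=\E[Y_i\,\kappa_1^*(Z_j)],\qquad R_1V(h)=\E[\kappa_0^*(Z_j)],
\]
where $\kappa_0^*$ and $\kappa_1^*$ are explicit finite combinations of dilates of $\kappa_0$ and $\kappa_1$. They are bounded and depend only on $K$ and $r$.

\subsection{Ratio estimator}

Split the sample into blocks of equal size. Let $\hat u_{ij}$ be the median of the block averages of $h^{-r-3}Y_i\kappa_1^*(Z_j)$. Let $\hat v_j$ be the median of the block averages of $h^{-1}\kappa_0^*(Z_j)$. The estimator is
\begin{equation}\label{eq:est}
\hat B_{ij}=\hat u_{ij}/\hat v_j ,
\end{equation}
with the value zero if $\hat v_j=0$. For fixed $K$, all entries are computed with $O(nd)$ kernel evaluations and $O(nd^2)$ arithmetic operations.

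\section{High-Dimensional Case}

\subsection{Uniform bounds}

For $f\in\mathcal C$, put $[f]_K=\max\{|f(0)|,\|f'\|_\infty,\dots,\|f^{(K)}\|_\infty\}$.

\begin{assumption}\label{as:unif}
For some $\Lambda\ge2$ and every unit $k$:
\begin{enumerate}
\item $\sum_l|A_{kl}|\le\Lambda$;
\item $[\ell_k]_K,[\alpha_k]_K,[\beta_{k\theta}]_K\le\Lambda$, and the points of $\Theta_k$ lie in $[-\Lambda,\Lambda]$ at mutual distance at least $1/\Lambda$;
\item $D\succeq I/\Lambda$ and $D_{kk}\le\Lambda$;
\item $\E|X_k(t)|^K\le\Lambda^K$ for $0\le t\le1$.
\end{enumerate}
In addition, $p_j(\theta_j)\ge1/\Lambda$ for every $j\in O$.
\end{assumption}

These conditions do not bound the degrees or require contraction. Condition 3 permits a noise component shared by all units. Given conditions 1--3, Gronwall's inequality yields condition 4, with a larger constant independent of $N$, whenever it holds at $t=0$. The last condition says that each recorded unit visits its kink.

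In this section, $x\lesssim y$ means $x\le\Lambda^Cy$, where $C$ depends only on $K$. Since $r<K$ and $\Lambda\ge2$, this absorbs all constants that depend on $K$ and $r$.

\subsection{Heat potentials}

Let $S$ be a nonempty set of at most $K$ units. For $\xi=(s,z)\in\R\times\R^S$, put $|\xi|=|s|^{1/2}+|z|$. The \emph{degree} of a monomial $s^cz^\alpha$, or of the corresponding derivative, is $2c+|\alpha|$. For a Borel function $g$ on $[0,\infty)\times\R^S$, extended by zero to $s<0$, put
\[
\|g\|_w=\sup_\xi\,(1+|\xi|)^w|g(\xi)| .
\]
Let $\Gamma_S(s,\cdot)$ be the $\mathcal N(0,2sD_{SS})$ density for $s>0$, and zero for $s\le0$. Write $P_S=\partial_s-\sum_{k,l\in S}D_{kl}\partial_k\partial_l$.

\begin{lemma}\label{lem:heat}
Let $1\le w\le K^2$ be an integer.
\begin{enumerate}
\item[(a)] Suppose $\|g\|_{w+K+3}\le1$ and all moments of $g$ of degree less than $w$ vanish. Then the space-time convolution $G=\Gamma_S*g$ and its gradient $\nabla_zG$ are continuous, $G=0$ for $s\le0$, $P_SG=g$ in distributions, and $\|G\|_w+\|\nabla_zG\|_w\lesssim1$.
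\item[(b)] Let $S=\{j\}$. Let $\kappa$ be a Schwartz function, depending only on $K$ and $r$, whose moments of degree less than $w$ vanish. Then $G(s,\cdot)=\Gamma_S(s,\cdot)*\kappa$, with $G(0,\cdot)=\kappa$, satisfies the same bound.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The eigenvalues of $D_{SS}$ lie in $[1/\Lambda,K\Lambda]$. A linear change of $z$ reduces the claim to $D_{SS}=I$, at a cost polynomial in $\Lambda$. Let $\mathcal K$ be $\Gamma_S$ or one of its first spatial derivatives. It is integrable over bounded time intervals, which gives continuity. The equation holds because $\Gamma_S$ is the fundamental solution.

The kernel $\mathcal K$ is smooth away from the origin and parabolically homogeneous of negative degree. So its derivatives of degree $\nu\ge0$ are $O(|\xi|^{-\nu})$ for $|\xi|\ge1/2$. The ball of radius $\varrho$ has volume proportional to $\varrho^{|S|+2}$. Separating $|\xi-\eta|\le1$ from its complement, we obtain
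\begin{equation}\label{eq:tail}
\int_{|\eta|\ge\varrho}|\mathcal K(\xi-\eta)g(\eta)|\,d\eta\lesssim(1+\varrho)^{-w}\qquad(\varrho\ge0).
\end{equation}
The choice $\varrho=0$ settles the case $|\xi|\le1$.

For $|\xi|>1$, use (\ref{eq:tail}) with $\varrho=|\xi|/2$. On $|\eta|<\varrho$, Taylor's formula writes $\mathcal K(\xi-\eta)$ as a polynomial in $\eta$ of degree less than $w$, plus $O(|\eta|^w|\xi|^{-w})$. The coefficients of degree $\nu$ are $O(|\xi|^{-\nu})$. The remainder contributes $O(|\xi|^{-w})$. Since the moments vanish, the integral of a monomial of degree $\nu$ against $g$ over $|\eta|<\varrho$ is minus its integral over $|\eta|\ge\varrho$, which is $O(\varrho^{\nu-w})$. This proves the bound.

(b) For $s\le1$, the bound follows from the rapid decay of $\kappa$ and of the Gaussian. For $s\ge1$, the vanishing moments allow us to write $\kappa=\lambda^{(w)}$ with $\lambda$ a Schwartz function. Then $G=\partial_z^w\Gamma_S*\lambda$. Now use $|\partial_z^w\Gamma_S(s,z)|\lesssim(\sqrt s+|z|)^{-w}$ and $\sqrt s+|z|\le(\sqrt s+|z-z'|)(1+|z'|)$. The gradient is handled by replacing $\kappa$ with $\kappa'$.
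\end{proof}

\subsection{Local terms}

We expand $U$ and $V$ by alternating two operations. The operator $R$ removes the low moments of a kernel. It\^o's formula, applied to the heat potential of that kernel, then gives terms of higher order. The following class of expressions is closed under both operations.

For a function $\Phi(t,x)$, write
\[
\langle\Phi\rangle_h=h^{-2}\int_0^1\E\,\Phi(t,X(t))\,dt .
\]
Put $w_a=K+(q-a)(K+3)$ for $0\le a\le q$. Since $K\ge16$, we have $w_0+2K\le K^2$.

\begin{definition}\label{def:term}
Let $S\ni j$ and $J$ be disjoint sets of units, with a point $\vartheta_k\in\Theta_k$ chosen for each $k\in S\cup J$. Use the scaled variables $s=(1-t)/h^2$ and $z_k=(x_k-\vartheta_k)/h$. A \emph{local term} is a function of $h\in(0,1]$ of the form
\begin{equation}\label{eq:term}
T(h)=h^m\bigl\langle g(s,z_S)\,H_J\,\chi(x)\bigr\rangle_h,\qquad H_J=\prod_{k\in J}H(z_k),
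\end{equation}
where $m$ is an integer and the functions $g,\chi$ do not depend on $h$. The function $\chi$ is a product of univariate factors. Each factor is one of $x_i$, $\ell_k(x_k)$, $\alpha_k(x_k)$, $\beta_{k\theta}(x_k)$, or a derivative of one of these.

The term has \emph{level} $a\in\{1,\dots,q\}$ if
\begin{enumerate}
\item $2m-|J|\ge a$ and $m\le2a$,
\item $S$, $J$ and the variables of $\chi$ involve at most $a+2$ units in total,
\item $\chi$ has at most $a+1$ factors, each differentiated at most $2a$ times,
\item $\|g\|_{w_a}\le1$.
\end{enumerate}
A function of $h$ has an \emph{expansion of level $a$} if it equals $\sum_\nu c_\nu T_\nu(h)+\rho(h)$. Here the sum is finite, each $T_\nu$ has level $a$, the constants satisfy $\sum_\nu|c_\nu|\lesssim1$, and $|\rho(h)|\lesssim h^{K-3}$.
\end{definition}

Each factor of $\chi$ is bounded by $\Lambda(1+|x_k|)$, and there are at most $K$ factors. H\"older's inequality gives $\E|\chi(X(t))|\lesssim1$. A term of level $a$ therefore satisfies
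\begin{equation}\label{eq:size}
|T(h)|\lesssim h^m\int_0^\infty(1+\sqrt s)^{-3}ds\lesssim h^{a/2}.
\end{equation}

\subsection{Dimension-free bias}

\begin{proposition}\label{prop:key}
Under Assumptions~\ref{as:basic}, \ref{as:kink} and~\ref{as:unif}, for $F\in\{U,V\}$ and $0<h\le1$,
\[
|R^qF(h)|\lesssim h^{K/4}.
\]
\end{proposition}

\begin{proof}
We show that $RF$ has an expansion of level one, and that $RT$ has an expansion of level $a+1$ whenever $T$ has level $a<q$. The operator $R$ preserves the bound on remainders. It follows that $R^qF$ has an expansion of level $q$, and (\ref{eq:size}) gives the result.

We treat the two cases together. In the \emph{initial case}, that of $F$, set $a=m=0$, $S=\{j\}$, $\vartheta_j=\theta_j$, $J=\emptyset$, and $\chi=x_i$ or $\chi=1$.

\emph{Step 1: removing moments.} As functions of $x$, neither $H_J$ nor $\chi$ depends on $h$. So $\tau$ acts on (\ref{eq:term}) by replacing $g(s,z)$ with $2^{2-m}g(4s,2z)$. This multiplies every moment of degree $\nu$ by $2^{-m-|S|-\nu}$. For $\nu<w_{a+1}$, we have $1\le m+|S|+\nu\le K^2$, so one factor of $R$ annihilates that moment. Hence
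\[
RT(h)=h^m\langle\tilde g\,H_J\,\chi\rangle_h ,
\]
where $\|\tilde g\|_{w_a}\lesssim1$ and the moments of $\tilde g$ of degree less than $w_{a+1}$ vanish. Let $G=\Gamma_S*\tilde g$.

In the initial case, $\tau$ multiplies the $\nu$th moment of the kernel by $2^{-1-\nu}$. So $RF(h)=\E[\chi(Y)\tilde\kappa(Z_j)]$, where the moments of $\tilde\kappa$ of degree less than $K^2$ vanish. Let $G(s,\cdot)=\Gamma_S(s,\cdot)*\tilde\kappa$, and put $\tilde g=0$.

In both cases $P_SG=\tilde g$ for $s>0$, and Lemma~\ref{lem:heat} gives
\begin{equation}\label{eq:G}
\|G\|_{w_{a+1}}+\|\nabla_zG\|_{w_{a+1}}\lesssim1 .
\end{equation}

\emph{Step 2: It\^o's formula.} Fix a smooth function $\tilde H$ that equals $H$ outside $[-1,1]$. Put
\[
\tilde H_J=\prod_{k\in J}\tilde H(z_k),\qquad \Psi=G\,\tilde H_J,\qquad \Phi(t,x)=\Psi(s,z)\,\chi(x).
\]
Computing $h^2(\partial_t+L)\Phi$ and applying It\^o's formula on $[0,1]$, we find
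\begin{equation}\label{eq:ito}
\begin{aligned}
\E\Phi(1,X(1))+\langle\tilde g\,\tilde H_J\,\chi\rangle_h
={}&\E\Phi(0,X(0))+\langle\Xi\,\chi\rangle_h\\
&+h\,\langle\chi\,b\cdot\nabla_z\Psi+2\nabla_z\Psi\cdot D\nabla\chi\rangle_h
+h^2\langle\Psi\,L\chi\rangle_h ,
\end{aligned}
\end{equation}
where
\[
\Xi=2\sum_{k\in S,\,l\in J}D_{kl}\,\partial_{z_k}G\,\partial_{z_l}\tilde H_J+G\sum_{k,l\in J}D_{kl}\,\partial_{z_k}\partial_{z_l}\tilde H_J .
\]
In the initial case $G$ is smooth, and the formula applies directly. Otherwise, first mollify $G$ in $(s,z)$. The mollifications of $G$ and $\nabla_zG$ converge boundedly everywhere, and those of $\tilde g$ converge boundedly almost everywhere. Since $X(t)$ has a density for $t>0$ and has bounded moments, dominated convergence gives (\ref{eq:ito}).

In the initial case, the left side of (\ref{eq:ito}) is $RF(h)$. Otherwise $\Phi(1,\cdot)=0$, and $RT(h)$ equals $h^m$ times the left side, plus
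\begin{equation}\label{eq:diff}
h^m\langle\tilde g\,(H_J-\tilde H_J)\,\chi\rangle_h .
\end{equation}
It remains to expand (\ref{eq:diff}) and $h^m$ times the right side of (\ref{eq:ito}). At $t=0$ we have $s=h^{-2}$. So (\ref{eq:G}) gives $|\E\Phi(0,X(0))|\lesssim h^K$, which is a remainder.

\emph{Step 3: the smoothed steps.} Replace every undifferentiated factor $\tilde H(z_l)$ by $H(z_l)+(\tilde H-H)(z_l)$, and multiply out. The functions $\tilde H-H$, $\tilde H'$ and $\tilde H''$ are bounded and supported in $[-1,1]$. Whenever one of them occurs in the variable $z_l$, move $l$ from $J$ to $S$ and absorb the factor into the kernel. This multiplies the weighted norm of the kernel by at most a constant depending on $K$.

Every term from (\ref{eq:diff}) or from $\Xi$ contains such a factor. For these terms, $m$ is unchanged and $|J|$ decreases by at least one.

\emph{Step 4: the drift.} In the last two brackets of (\ref{eq:ito}), $m$ increases by one or two. Each summand contains at most one drift component $b_l$, and $l$ is among the at most $a+2$ units already involved. By Assumption~\ref{as:unif}, $b_l$ is a linear combination of functions $f(x_k)$ and $f(x_k)H(x_k-\theta)$, with absolute coefficients summing to $\lesssim1$. Here $f$ is an admissible factor of $\chi$ and $\theta\in\Theta_k$.

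Add $f$ to $\chi$. After Step 3, treat the factor $H(x_k-\theta)$ as follows.
\begin{itemize}
\item If $k\notin S\cup J$, add $k$ to $J$, with $\vartheta_k=\theta$.
\item If $k\in J$, replace $\vartheta_k$ by $\max\{\vartheta_k,\theta\}$.
\item If $k\in S$ and $\theta=\vartheta_k$, absorb $H(z_k)$ into the kernel.
\item If $k\in S$ and $\theta\ne\vartheta_k$, replace the factor by the constant $H(\vartheta_k-\theta)$. The two differ only where $|z_k|\ge1/(\Lambda h)$. There the kernel is $\lesssim h^{K-3}(1+\sqrt s)^{-3}$, so the error is a remainder.
\end{itemize}
Thus $|J|$ increases by at most one.

In Steps 3 and 4, the quantity $2m-|J|$ has increased by at least one in every term, and $m$ has increased by at most two. At most one unit and one factor have been added, and $\chi$ has been differentiated at most twice. The new kernels have $\|\cdot\|_{w_{a+1}}\lesssim1$, and we normalize them by moving a constant into the coefficient. Apart from the expansion of $b_l$, the number of summands depends only on $K$, and $|D_{kl}|\le\Lambda$. So the absolute coefficients sum to $\lesssim1$. This is an expansion of level $a+1$.
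\end{proof}

Proposition~\ref{prop:key} is uniform in the network but does not identify the limit. Proposition~\ref{prop:limit} identifies the limit but is not uniform. Together they give a uniform bias bound.

\begin{theorem}[Bias]\label{thm:bias}
Under Assumptions~\ref{as:basic}, \ref{as:kink} and~\ref{as:unif}, for $0<h\le1$,
\[
\bigl|h^{-r-3}R_{r+3}U(h)-B_{ij}p_j(\theta_j)\bigr|\lesssim h^{K/4-r-3},
\qquad
\bigl|h^{-1}R_1V(h)-p_j(\theta_j)\bigr|\lesssim h^{K/4-1}.
\]
\end{theorem}

\begin{proof}
Let $(F,e_0)$ be $(U,r+3)$ or $(V,1)$. By Proposition~\ref{prop:limit}, $F(h)=ch^{e_0}+o(h^{e_0})$, where $c$ is the claimed limit. Put $f=R_{e_0}F-ch^{e_0}$, so that $f=o(h^{e_0})$. The operator $1-2^{e_0}\tau$ annihilates $h^{e_0}$. Hence
\[
\prod_{e=1}^{e_0}(1-2^e\tau)^qf
\]
is a constant multiple of $R^qF$, and its absolute value is $\lesssim h^{K/4}$.

We remove the factors one at a time. Suppose $u=o(h^{e_0})$, $e\le e_0$, and $v=(1-2^e\tau)u$ satisfies $|v(h)|\le Ch^{K/4}$ on $(0,1]$. Since $2^{ek}u(2^{-k}h)\to0$ as $k\to\infty$, telescoping gives
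\[
u(h)=\sum_{k\ge0}2^{ek}v(2^{-k}h).
\]
As $K/4\ge e_0+1$, this implies $|u(h)|\le2Ch^{K/4}$. Every partial product of the factors, applied to $f$, is $o(h^{e_0})$. After $qe_0$ steps we obtain $|f(h)|\lesssim h^{K/4}$.
\end{proof}

\subsection{Sample complexity}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:basic}, \ref{as:kink} and~\ref{as:unif} hold. There are constants $C_1,C_2$, depending only on $K$, with the following property. For $\varepsilon,\delta\in(0,1/2)$, use $\lceil8\log(d^2/\delta)\rceil$ blocks and the bandwidth $h=(\varepsilon/\Lambda^{C_1})^{4/(K-4r-12)}$. If
\begin{equation}\label{eq:n}
n\ge\Lambda^{C_2}\,\varepsilon^{-2K/(K-4r-12)}\log(d/\delta),
\end{equation}
then $\max_{i\ne j}|\hat B_{ij}-B_{ij}|\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We have $|B_{ij}|\lesssim1$. Suppose $\hat u_{ij}$ and $\hat v_j$ are within $\varepsilon'\le1/(2\Lambda)$ of $B_{ij}p_j(\theta_j)$ and $p_j(\theta_j)$. Then $|\hat B_{ij}-B_{ij}|\le2\Lambda(1+|B_{ij}|)\varepsilon'$. So accuracy $\varepsilon'=\varepsilon/\Lambda^{C_0}$ suffices, for some $C_0$ depending only on $K$. By Theorem~\ref{thm:bias}, both biases are at most $\varepsilon'/2$ when $C_1$ is large enough.

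The kernels are bounded and $\E Y_i^2\le\Lambda^2$. Each summand therefore has variance at most some $\sigma^2\lesssim h^{-2r-6}$. Under (\ref{eq:n}), with $C_2$ large enough, each block has at least $16\sigma^2/\varepsilon'^2$ observations. By Chebyshev's inequality, a block average misses its mean by more than $\varepsilon'/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/d^2$. A union bound over the $d^2$ statistics completes the proof.
\end{proof}

The exponent in (\ref{eq:n}) tends to two as $K$ grows. For ReLU networks with affine self-dynamics, condition 2 of Assumption~\ref{as:unif} does not depend on $K$. When the moments of every order are also bounded, this gives the rate $\varepsilon^{-2-\eta}\log d$ for every $\eta>0$.

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $r$ and $K$. There are $\Lambda_0,\varepsilon_0,c>0$ such that the following hold for $\Lambda\ge\Lambda_0$, $\varepsilon\le\varepsilon_0$ and $d\ge16$.
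\begin{enumerate}
\item[(a)] Suppose an estimator achieves $\max_{i\ne j}|\hat B_{ij}-B_{ij}|\le\varepsilon$, with probability at least $2/3$, on every network satisfying Assumptions~\ref{as:basic}, \ref{as:kink} and~\ref{as:unif}. Then
\[
n\ge c\,\varepsilon^{-(2K+1)/(K-r)}\log d .
\]
\item[(b)] If $r=1$ and every activation is known to be the ReLU, then $n\ge c\,\varepsilon^{-2}\log d$ is still necessary.
\end{enumerate}
Both bounds hold for fully observed stationary networks with $D=I$.
\end{theorem}

\begin{proof}
Take $\ell_k(u)=-u$. Form $M=\lfloor d/2\rfloor$ independent pairs, each consisting of a source and a target, and leave any remaining unit isolated. A source has no inputs, so it is a stationary Ornstein--Uhlenbeck process $\xi(t)$ with standard normal marginals. If the input to its target is $f(\xi(t))$, the stationary target at time one is
\[
\zeta+\int_{-\infty}^1e^{t-1}f(\xi(t))\,dt ,
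\]
where $\zeta\sim\mathcal N(0,1)$ is independent of $\xi$. Condition on the path $\xi$, and use the data processing and Jensen inequalities. Changing $f$ to $f+f_1$ changes the law of the pair by a Kullback--Leibler divergence of at most $\frac12\E f_1(\xi(1))^2$.

For (a), choose a smooth $\beta$, supported in $(-1,1)$, that equals $u^r/r!$ near zero. In the reference network, all activations equal $H\beta$ and each pair has weight one. In alternative $\nu\in\{1,\dots,M\}$, add
\[
f_1(u)=3\varepsilon\varrho^rH(u)\beta(u/\varrho),\qquad\varrho=\varepsilon^{1/(K-r)},
\]
to the activation of source $\nu$. Its smooth piece has derivatives up to order $K$ bounded independently of $\varepsilon$. The normalized weight of pair $\nu$ becomes $1+3\varepsilon$. The divergence from the reference network is at most $\Delta=C\varepsilon^2\varrho^{2r+1}$.

For (b), the reference network has no edges, and alternative $\nu$ gives pair $\nu$ the weight $3\varepsilon$. Here $\Delta=C\varepsilon^2$.

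In both cases each coordinate is a standard normal variable plus an independent variable with uniformly bounded moments. So Assumption~\ref{as:unif} holds with a fixed $\Lambda_0$. An $\varepsilon$-accurate estimate determines $\nu$. By Fano's inequality, the average probability of doing so is at most $(n\Delta+\log2)/\log M$. Since $M\ge8$, success probability $2/3$ requires $n\Delta\ge\frac13\log M$.
\end{proof}

\subsection{Discussion}

For fixed $r$, $K$ and $\Lambda\ge\Lambda_0$, the optimal exponent of $1/\varepsilon$ lies between
\[
2+\frac{2r+1}{K-r}\qquad\text{and}\qquad2+\frac{8(r+3)}{K-4r-12}.
\]
The lower bound has no hidden units, no cycles and no transient. The upper bound allows all three. Together they therefore cost at most $O(1/K)$ in the exponent, and nothing in the dependence on $d$.

\section{Testing for Direct Connections}

For each ordered pair of recorded units, consider the null hypothesis $A_{ij}=0$. Under this null the two units may still be strongly dependent, through common causes, indirect paths or the reverse edge. We reject when $|\hat B_{ij}|>\varepsilon$.

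\begin{corollary}[Graph recovery]
Under the conditions of Theorem~\ref{thm:upper}, with probability at least $1-\delta$, no true null is rejected, and every pair with $|B_{ij}|>2\varepsilon$ is detected with the correct sign of $B_{ij}$. If all nonzero entries exceed $2\varepsilon$ in absolute value, the directed graph on $O$ is recovered exactly.
\end{corollary}

\begin{proof}
All the statements hold on the event $\max_{i\ne j}|\hat B_{ij}-B_{ij}|\le\varepsilon$.
\end{proof}

The alternatives in Theorem~\ref{thm:lower}(b) have distinct graphs and nonzero weights equal to $3\varepsilon$. Exact recovery of ReLU networks therefore also needs order $\varepsilon^{-2}\log d$ observations.

\section{Conclusion}

One snapshot of part of a recurrent network determines the direct connections among the recorded units, provided that their activations have a kink and the self-dynamics are smooth. Neither condition can be dropped. The connections can be learned from logarithmically many observations at nearly the parametric rate, whatever the number of hidden units.

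The results have limits. They concern additive drifts with constant diffusion, and they recover the weights but not the self-dynamics or the hidden network. The estimator needs the kink locations of the recorded units, although identification of the graph does not. The constants grow quickly with $K$, and we make no claim about performance in small samples. Finally, the states are assumed to be measured exactly. Measurement error would smooth the singularity, and the best rate in that case remains open.

\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2025)]{amendola}
Am\'endola, C., Boege, T., Hollering, B., and Misra, P. (2025). Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.

\bibitem[Aronson and Serrin(1967)]{aronson}
Aronson, D.~G. and Serrin, J. (1967). Local behavior of solutions of quasilinear parabolic equations. \emph{Archive for Rational Mechanics and Analysis}, 25.

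\bibitem[Card et~al.(2015)]{card}
Card, D., Lee, D.~S., Pei, Z., and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica}, 83.

\bibitem[Dettling et~al.(2023)]{dettling}
Dettling, P., Homs, R., Am\'endola, C., Drton, M., and Hansen, N.~R. (2023). Identifiability in continuous Lyapunov models. \emph{SIAM Journal on Matrix Analysis and Applications}, 44.

\bibitem[Dettmer et~al.(2016)]{dettmer}
Dettmer, S.~L., Nguyen, H.~C., and Berg, J. (2016). Network inference in the non-equilibrium steady state. arXiv:1607.07715.

\bibitem[Dong and Kim(2011)]{dongkim}
Dong, H. and Kim, S. (2011). Partial Schauder estimates for second-order elliptic and parabolic equations. \emph{Calculus of Variations and Partial Differential Equations}, 40.

\bibitem[Ethier and Kurtz(1986)]{ek}
Ethier, S.~N. and Kurtz, T.~G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

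\bibitem[Garcez Vicente and Salehkaleybar(2026)]{vicente}
Garcez Vicente, A.~L. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

\bibitem[Glass and Kauffman(1973)]{glass}
Glass, L. and Kauffman, S.~A. (1973). The logical analysis of continuous, non-linear biochemical control networks. \emph{Journal of Theoretical Biology}, 39.

\bibitem[Guan et~al.(2024)]{guana}
Guan, V., Janssen, J., Rahmani, H., Warren, A., Zhang, S., Robeva, E., and Schiebinger, G. (2024). Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.

\bibitem[Guan et~al.(2025)]{guanb}
Guan, V., Janssen, J., Lanzetti, N., Terpin, A., Schiebinger, G., and Robeva, E. (2025). Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770.

\bibitem[Hopfield(1984)]{hopfield}
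Hopfield, J.~J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS}, 81.

\bibitem[Hwang et~al.(2005)]{hwang}
Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. (2005). Accelerating diffusions. \emph{Annals of Applied Probability}, 15.

\bibitem[Karatzas and Shreve(1991)]{ks}
Karatzas, I. and Shreve, S.~E. (1991). \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition.

\bibitem[Lansdell and Kording(2023)]{lansdell}
Lansdell, B.~J. and Kording, K.~P. (2023). Neural spiking for causal inference and learning. \emph{PLoS Computational Biology}, 19.

\bibitem[Lorch et~al.(2024)]{lorch}
Lorch, L., Krause, A., and Sch\"olkopf, B. (2024). Causal modeling with stationary diffusions. \emph{AISTATS}.

\bibitem[Recke and Hansen(2026)]{recke}
Recke, C.~O. and Hansen, N.~R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

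\bibitem[Salehkaleybar(2026)]{saleh}
Salehkaleybar, S. (2026). One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.

\bibitem[Schucany and Sommers(1977)]{schucany}
Schucany, W.~R. and Sommers, J.~P. (1977). Improvement of kernel type density estimators. \emph{Journal of the American Statistical Association}, 72.

\bibitem[Schwank and Drton(2026a)]{sda}
Schwank, R. and Drton, M. (2026a). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

\bibitem[Schwank and Drton(2026b)]{sdb}
Schwank, R. and Drton, M. (2026b). Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.

\bibitem[Thistlethwaite and Campbell(1960)]{thistle}
Thistlethwaite, D.~L. and Campbell, D.~T. (1960). Regression-discontinuity analysis: An alternative to the ex post facto experiment. \emph{Journal of Educational Psychology}, 51.

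\bibitem[van Seeventer and Salehkaleybar(2026)]{seeventer}
van Seeventer, G. and Salehkaleybar, S. (2026). Sign identifiability of causal effects in stationary stochastic dynamical systems. arXiv:2603.08311.

\bibitem[Varando and Hansen(2020)]{varando}
Varando, G. and Hansen, N.~R. (2020). Graphical continuous Lyapunov models. \emph{UAI}.

\bibitem[Weinreb et~al.(2018)]{weinreb}
Weinreb, C., Wolock, S., Tusi, B.~K., Socolovsky, M., and Klein, A.~M. (2018). Fundamental limits on dynamic inference from single-cell snapshots. \emph{PNAS}, 115.

\bibitem[Zweig et~al.(2025)]{zweig}
Zweig, A., Lin, Z., Azizi, E., and Knowles, D.~A. (2025). Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987.

\end{thebibliography}

\end{document}
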